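# OPTIMAL RATES FOR MINIMAL VARIANCE BRANCHING PARTICLE FILTERS ON THE TORUS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nondegenerate diffusion on the $d$-dimensional torus, with smooth coefficients, is observed in Hilbert space valued noise which may be correlated with the signal. The unnormalized filter is approximated by $n$ particles which branch according to their normalized weights at the times $jn^{-2\alpha}$, $0<\alpha<1$. For independent offspring numbers of minimal variance, Crisan and Xiong obtained the mean square error $n^{-(1-\alpha)}$. We prove that no joint law with these marginals has a worst case error of smaller order than $n^{-\min\{1,(m+2)(1-\alpha)\}}$, where $m\ge1$ is the affine dimension of the range of the sensor. For analytic sensors and sufficiently smooth test functions, we construct a joint law which attains this order. The critical exponent is then $\alpha=\frac{m+1}{m+2}$, whatever $d$ is. For sufficiently smooth test functions, we also show that allowing larger individual variances restores the order $n^{-1}$ for every $\alpha<1$.

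*Mathematics Subject Classification.* Primary: 60G35; Secondary: 60H15, 65C35, 93E11.

*Key words and phrases.* Nonlinear filtering, Zakai equation, branching particle system, lower bound, dependent rounding.

## 1. Introduction

A branching particle filter repeatedly replaces real weights by random integers with the same means. Each replacement adds noise. When branching is frequent, the accumulated noise can exceed the sampling error. The usual precaution is to give every offspring number the least variance compatible with its mean. This fixes the marginals and leaves the joint law free. We determine how much that freedom can gain, and we show that the precaution itself can be harmful.

We use the model of Crisan and Xiong [7] with periodic coefficients. Let $H$ be a separable Hilbert space. Under $P_0$, the signal $X$ in $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and the observation $Y$ satisfy
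$$dX_t=\sigma(X_t)dB_t+b(X_t)dt+\langle c(X_t),dW_t\rangle,\qquad dY_t=h(X_t)dt+dW_t .$$
Here $B$ is a $d$-dimensional Brownian motion, $W$ is an $H$-cylindrical Brownian motion, and $X_0,B,W$ are independent. The following condition is assumed throughout.

**(S):** *The maps $\sigma,b,c,h$ are $C^\infty$, the matrix $\sigma$ is everywhere invertible, $h$ is not constant, and the law $\pi_0$ of $X_0$ has a positive $C^\infty$ density.*

Let $H_0$ be the closed span of the differences $h(x)-h(y)$, and put $m=\dim H_0\in\{1,2,\dots,\infty\}$.

Let $P$ be the reference measure, with expectation $\mathbb E$, under which $Y$ is a cylindrical Brownian motion independent of $(X_0,B)$. Then
$$dX_t=\sigma\,dB_t+(b-\langle c,h\rangle)dt+\langle c,dY_t\rangle,\qquad dM_t=M_t\langle h(X_t),dY_t\rangle, \tag{1.1}$$
where $M$ is the likelihood process, $M_0=1$. The unnormalized filter is $\langle V_t,f\rangle=\mathbb E(M_tf(X_t)|Y)$, and the optimal filter is $\pi_t=V_t/\langle V_t,1\rangle$.

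We now describe the particles. Fix $T>0$ and $0<\alpha<1$, and set
$$\delta=n^{-2\alpha},\qquad t_j=j\delta,\qquad k=n\sqrt\delta=n^{1-\alpha}.$$
Initially there are $N_0=n$ independent samples from $\pi_0$. On $[t_{j-1},t_j)$, each of the $N_{j-1}$ particles follows (1.1) with its own Brownian motion and with its weight $M^i_t$ restarted at $1$. Write $y_i$, $x_i$ and $M^i$ for its initial position, final position and final weight in this step. Put
$$\bar M_j=\frac1{N_{j-1}}\sum_iM^i,\qquad w_i=\frac{M^i}{\bar M_j},\qquad \eta_j=\bar M_1\cdots\bar M_j,$$
with $\bar M_j=1$ if there are no particles. At time $t_j$, particle $i$ is replaced by $\xi_i$ particles at $x_i$. The approximation studied in [7] is
$$V^n_t=\frac{\eta_j}{n}\sum_{i=1}^{N_j}M^i_t\,\delta_{X^i_t},\qquad t_j\le t<t_{j+1}.$$

A *rule* specifies the joint law of the nonnegative integers $\xi_i$, as a measurable function of the whole past, in such a way that $\xi_i$ has mean $w_i$. This law is sampled with independent auxiliary randomness. A rule has *minimal variance* if always $\xi_i\in\{\lfloor w_i\rfloor,\lceil w_i\rceil\}$. It is *conservative* if always $\sum_i\xi_i=n$. We measure its error by
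$$R^n_l=\sup_{|\phi|_l\le1}\mathbb E\langle V^n_T-V_T,\phi\rangle^2,\qquad |\phi|_l=\max_{|\beta|\le l}\sup|\partial^\beta\phi| .$$

For independent $\xi_i$ of minimal variance and signals in $\mathbb R^d$, the bound $n^{-(1-\alpha)}$ and a central limit theorem at that scale are proved in [7]; see also Crisan [4]. We show that, if $h$ is analytic and $l$ is large enough in terms of $\alpha$, $d$ and $h$, then
$$\inf_{\text{minimal variance rules}}R^n_l\ \asymp\ n^{-\vartheta},\qquad \vartheta=\min\{1,(m+2)(1-\alpha)\}. \tag{1.2}$$
The lower bound holds for every $l$ and does not need analyticity. Thus, for a scalar analytic sensor, the Monte Carlo rate is available exactly when $\alpha\le\frac23$. For an analytic sensor with $m=\infty$ it is available for all $\alpha<1$. Under (S) alone, and for $l$ large enough in terms of $\alpha$ and $d$, we also prove
$$\inf_{\text{all rules}}R^n_l\ \asymp\ n^{-1}. \tag{1.3}$$
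Hence, for $\alpha>\frac{m+1}{m+2}$, every minimal variance rule loses a power of $n$.

The obstruction comes from the steps in which almost nothing is observed. In a fraction $k^{-m}$ of the steps, the increment of $Y$ in $H_0$ is of order $1/n$. A minimal variance rule then changes too few particles for their errors to cancel. The main work is to show that, in the other steps, the errors can be made to cancel to far below the mass of one particle while the marginals remain exact.

The lower bound covers systematic resampling, the SSP scheme of [10], and the tree based mechanism of [5], [6], whose asymptotics are left open in [7]. Chopin, Singh, Soto and Vihola [3] study frequent resampling for fixed $n$ and weights $1+O(\delta)$, whereas here the weights are $1+O(\sqrt\delta)$. For a single resampling step, Hilbert curve ordering gives variance $O(n^{-1-2/d})$ on Lipschitz functions when $d>1$ ([14], improving [10]). Balanced sampling ([1], [8], [12], [9]) reduces the error to the order of one particle. By (2.9) below, that accuracy gives $n^{-1}+k^{-2}$, which is $O(n^{-1})$ only for $\alpha\le\frac12$. Ercan [9] also constructs higher order equal weight rules with uniform marginals. Their nodes range over a continuum, while ours must be the particles produced by the filter.

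Our constructions are existence results, and we make no claim about their running time. We do not treat noncompact state spaces.

Section 2 contains analytic estimates and an error decomposition. Section 3 proves the lower bounds. Section 4 gives the rounding theorem, and Section 5 uses it to prove the upper bounds and to treat $\pi_T$. The letter $K$ denotes constants which may change from line to line and do not depend on $n$, $j$ or the rule.

## 2. Preliminary results

Let $\mathcal F_t$ be the history of $Y$ and of the particles up to time $t$. We write $U=O_*(a)$ if $\|U\|_p\le K_pa$ for every $p<\infty$, where $\|\cdot\|_p$ is the $L^p(P)$ norm. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$, uniformly in $j$. If polynomially many variables are uniformly $O_*(a)$, then for each $\gamma>0$ they are w.o.p. all bounded by $n^\gamma a$.

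Given positions $x_i$ and a vector $e=(e_i)$, put
$$\langle e,f\rangle=\sum_ie_if(x_i),\qquad |e|_{-s}=\sup_{|f|_s\le1}\langle e,f\rangle .$$
The usual vector norms are written $|e|_{\ell^1}$ and $|e|_{\ell^\infty}$.

Define $S_{r,t}f(x)=\mathbb E(M_tf(X_t)|Y)$, where (1.1) is started from $(x,1)$ at time $r$. This kernel depends only on the increments of $Y$ on $[r,t]$. It has the flow property, and $V_t=\pi_0S_{0,t}$.

**Lemma 2.1.** *Let $0\le r<t\le T$ and let $f$ be smooth. Then*
$$|S_{r,t}f|_l=O_*(|f|_{l+d}),\qquad |S_{r,t}f-f|_1=O_*\big(|f|_{d+3}\sqrt{t-r}\big). \tag{2.1}$$
*If $|f|_0\le1$, then*
$$|S_{r,t}f|_0=O_*(1),\quad |S_{r,t}f|_1=O_*\big((t-r)^{-3/4}\big),\quad |S_{r,t}f|_{2d}=O_*\big((t-r)^{-3d/2}\big). \tag{2.2}$$
*Moreover, $V_t$ has a density $v_t$, and*
$$|v_t|_1+|1/v_t|_0=O_*(1),\qquad |v_t-v_r|_0=O_*(\sqrt{t-r}). \tag{2.3}$$

*Proof.* First let $\dim H<\infty$. We use two classical facts ([16], Chapters 4–6). If $L$ is the generator of $X$ under $P_0$ and $\tilde Y_s=Y_t-Y_{t-s}$, then $u_s=S_{t-s,t}f$ is the smooth solution of
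$$du=Lu\,ds+\langle c\cdot\nabla u+hu,d\tilde Y\rangle .$$
Also, $V_t$ has a smooth density solving $dv=L^*v\,dt+\langle hv-\operatorname{div}(cv),dY\rangle$.

Write either equation as $du=\mathcal Au\,ds+\langle\mathcal Nu,dY\rangle$. After integration by parts the top order terms in $c$ cancel. Ellipticity then gives, for some $\kappa>0$,
$$2(\mathcal Au,u)_{H^i}+\|\mathcal Nu\|^2_{H^i}\le-\kappa\|u\|^2_{H^{i+1}}+K\|u\|^2_{H^i},\qquad |(\mathcal Nu,u)_{H^i}|\le K\|u\|_{H^i}^2,$$
where $H^i$ is the Sobolev space of order $i\le l$.

Let $E_s$ be either $\|u_s\|_{H^l}^2$ or $\sum_{i\le l}(\theta s)^i\|u_s\|^2_{H^i}$, with $\theta l\le\kappa$. By Itô's formula, $E$ has drift at most $KE$ and quadratic variation rate at most $KE^2$. Hence $E_s=O_*(E_0)$. Since $H^{l+d}\subset C^l$, we obtain
$$|u_s|_l=O_*\big(\min\{|u_0|_{l+d},\ s^{-(l+d)/2}|u_0|_0\}\big).$$
The increment bounds follow from the equations and Burkholder's inequality. The rest of (2.2) follows from $|S_{r,t}f|_0\le|S_{r,t}1|_0$ and the interpolation inequality $|u|_1\le K|u|_0^{1-1/(2d)}|u|_{2d}^{1/(2d)}$.

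For the bound on $1/v$, apply Itô's formula to $\int F(v_t)dx$ with $F(v)=(v+\theta)^{-p}$. The top order drift is $-\frac12\int F''(v)|\sigma^*\nabla v|^2$. Uniformly in $\theta>0$ and $v\ge0$, we have $v|F'|+v^2F''\le KF$ and $F'^2\le KFF''$. Young's inequality therefore bounds the total drift by $K\int F(v)$. Letting $\theta\to0$ gives $\mathbb E\int v_t^{-p}\le K$ for all $p$. Now use $|\nabla(v+\theta)^{-1}|\le|v|_1v^{-2}$ and the embedding $W^{1,2d}\subset C^0$.

If $\dim H=\infty$, project $c$ and $h$ on increasing finite dimensional subspaces. The constants above are uniform in the projection. The corresponding $S_{r,t}f(x)$ and $\langle V_t,f\rangle$ converge in $L^2$, by stability of (1.1). The uniform Sobolev bounds upgrade this to convergence in probability in every $C^l$, and Fatou's lemma concludes the proof. □

For step $j$, define
$$Z_j(x)=\langle h(x),Y_{t_j}-Y_{t_{j-1}}\rangle,\qquad u_j=Z_j-\frac1{N_{j-1}}\sum_iZ_j(y_i).$$
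The Gaussian field $Z_j$ is independent of $\mathcal F_{t_{j-1}}$, and $|Z_j|_l=O_*(\sqrt\delta)$ for every $l$. If $m<\infty$, let $z_j\sim N(0,\delta I_m)$ be the component of $Y_{t_j}-Y_{t_{j-1}}$ in $H_0$. Then $u_j$ differs from $\langle h,z_j\rangle$ by a constant.

**Lemma 2.2.** *Conditionally on $\mathcal F_{t_{j-1}}$, with deterministic constants,*
$$\operatorname{dist}(x_i,y_i)+|M^i-1|+|w_i-1|=O_*(\sqrt\delta), \tag{2.4}$$
$$|w_i-1-u_j(x_i)|+|w_i-1-u_j(y_i)|=O_*(\delta). \tag{2.5}$$
*Also $\eta_j^{\pm1}=O_*(1)$ for $t_j\le T$.*

*Proof.* Burkholder's inequality gives $\operatorname{dist}(X^i_t,y_i)=O_*(\sqrt\delta)$ during the step. It follows that $M^i=1+Z_j(y_i)+O_*(\delta)$ and $Z_j(x_i)-Z_j(y_i)=O_*(\delta)$. By Jensen's inequality, $\mathbb E(\bar M_j^p|\mathcal F_{t_{j-1}})\le e^{K\delta}$ for $p\ge1$ and for $p<0$. This proves the last assertion. The others follow from $w_i-1=(M^i-\bar M_j)/\bar M_j$. □

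Fix $t\le T$ and put $J=\lfloor t/\delta\rfloor$. Let $\phi$ be a smooth function plus a bounded $\sigma(Y)$-measurable constant. Set $\psi_j=S_{t_j,t}\phi$, and let $e_j=(\xi_i-w_i)_i$ be the branching error at $t_j$. Define
$$A_j=\langle V^n_{t_j-},\psi_j\rangle-\langle V^n_{t_{j-1}},\psi_{j-1}\rangle,\qquad D_j=\frac{\eta_j}n\langle e_j,\psi_j\rangle,\qquad 1\le j\le J.$$
Put also $A_0=\langle V_0^n-V_0,\psi_0\rangle$, $\psi_{J+1}=\phi$ and $A_{J+1}=\langle V^n_t,\phi\rangle-\langle V^n_{t_J},\psi_J\rangle$. This is the decomposition by duality used in [7].

**Lemma 2.3.** *For every rule, $A_0,A_1,D_1,\dots,A_J,D_J,A_{J+1}$ are martingale differences in the filtration enlarged by $\sigma(Y)$, and their sum is $\langle V^n_t-V_t,\phi\rangle$. In particular,*
$$\mathbb E\langle V^n_t-V_t,\phi\rangle^2=\sum_j\mathbb EA_j^2+\sum_j\mathbb ED_j^2 . \tag{2.6}$$
*For a conservative rule, deterministic $\phi$ and $p\ge2$, we have $\|A_0\|_p^2\le K|\phi|_0^2/n$ and*
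$$\|A_j\|_p^2\le\frac Kn\min\Big\{\delta\,\big\||\psi_j|_1\big\|_p^2,\ \big\||\psi_j|_0\big\|_p^2\Big\},\qquad j\ge1, \tag{2.7}$$
$$R^n_{s+d}\le\frac Kn+\frac K{k^2}\max_{t_j\le T}\mathbb E\big(\eta_j^2|e_j|_{-s}^2\big). \tag{2.8}$$

*Proof.* We have
$$A_j=\frac{\eta_{j-1}}n\sum_i\big(M^i\psi_j(x_i)-\psi_{j-1}(y_i)\big).$$
Given $\mathcal F_{t_{j-1}}\vee\sigma(Y)$, the summands are independent, and they are centered by the flow property. Given $\mathcal F_{t_j-}\vee\sigma(Y)$, the vector $e_j$ is centered. This proves the first assertion.

For deterministic $\phi$, the function $\psi_j$ is independent of $\mathcal F_{t_j}$. The conditional $L^p$ norm of a summand is at most twice that of $M^i\psi_j(x_i)-\psi_j(y_i)$. The Marcinkiewicz–Zygmund inequality and (2.4) now give (2.7), and $A_0$ is treated in the same way. Finally, (2.1), (2.6) and (2.7) imply (2.8), because $J/n^2\le T/k^2$. □

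In particular, for a conservative rule,
$$\text{if }|e_j|_{-s}\le K\text{ for all }j,\text{ then }R^n_{s+d}\le K(n^{-1}+k^{-2}). \tag{2.9}$$

## 3. A lower bound for $V^n$

Fix a unit vector $z_*\in H_0$ and put $g=\langle h,z_*\rangle$. This function is not constant. Write $f^\circ=f-\langle\pi_T,f\rangle$. For a conservative rule, define
$$\mathcal E=\mathbb E\langle V^n_T,g^\circ\rangle^2+\mathbb E\langle V^n_T,(g^2)^\circ\rangle^2 .$$
For any other rule, add to $\mathcal E$ the term $\mathbb E\langle V^n_T-V_T,1\rangle^2$. Since $\langle V_T,f^\circ\rangle=0$, we have $\mathcal E\le KR^n_l$ for each $l$.

**Theorem 3.1.** *Suppose that (S) holds. For all sufficiently large $n$, every rule satisfies $\mathcal E\ge K^{-1}n^{-1}$, and every minimal variance rule satisfies $\mathcal E\ge K^{-1}n^{-\vartheta}$. The same bounds hold for $R^n_l$, for each $l\ge0$.*

*Proof.* We apply (2.6) with $t=T$ and $\phi=g^\circ$. Let $\tau>0$ be a small constant. We consider only the steps contained in $[T-\tau,T]$, of which there are at least $\tau/(2\delta)$. Put
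$$\omega_j=\sum_{f\in\{1,g,g^2\}}|S_{t_j,T}f-f|_1 .$$
Then $\omega_j$ is independent of $\mathcal F_{t_j}$, and by (2.1),
$$\mathbb E\omega_j\le K\sqrt\tau,\qquad |S_{t_j,T}f^\circ-f^\circ|_1\le K\omega_j\quad(f=g,g^2). \tag{3.1}$$

*Step 1: the motion of the particles.* Let $\mathrm{sd}_j(y)$ be the standard deviation, given $Y$, of $M\psi_j(X_{t_j})$ for a particle started at $y$ at time $t_{j-1}$. Since $\mathbb EN_{j-1}=n$, the Cauchy–Schwarz inequality gives
$$\mathbb EA_j^2=\mathbb E\sum_i\frac{\eta_{j-1}^2}{n^2}\,\mathrm{sd}_j(y_i)^2\ge\frac1n\Big(\mathbb E\langle V^n_{t_{j-1}},\mathrm{sd}_j\rangle\Big)^2 .$$
For a deterministic smooth $f$, Itô's formula gives
$$Mf(X_{t_j})=f(y)+(\sigma^*\nabla f)(y)\cdot\Delta B+\langle(c\cdot\nabla f+hf)(y),\Delta Y\rangle+O_*(\delta|f|_2),$$
where $\Delta$ denotes the increment over the step. By independence, we may apply this to $S_{t_j,T}g$ and $S_{t_j,T}1$. The function $\psi_j$ is a combination of these two with bounded $\sigma(Y)$-measurable coefficients. Hence
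$$\mathrm{sd}_j(y)\ge\sqrt\delta\big(|\sigma^*\nabla g(y)|-K\omega_j\big)-r_j(y),$$
where $r_j(y)$ is independent of $\mathcal F_{t_{j-1}}$ and has mean at most $K\delta$.

By Lemma 2.3, $\mathbb EV^n_r=\mathbb EV_r$. By (2.3), this measure has a density bounded below, and its mass is $1$. For small $\tau$ and large $n$ we therefore get $\mathbb EA_j^2\ge\delta/(Kn)$. Summing over $j$ proves the first assertion.

It remains to consider a minimal variance rule with $\vartheta<1$. Then $m<\infty$ and $\alpha>\frac12$. We may assume that $\mathcal E\le\tau$, since otherwise there is nothing to prove.

*Step 2: the particle cloud is not degenerate.* Let $r=t_{j-1}$ and $f\in\{g,g^2\}$. The martingale property gives $\mathbb E|\langle V^n_r,S_{r,T}f^\circ\rangle|\le\sqrt\tau$. By (3.1),
$$\mathbb E|\langle V^n_r,f^\circ\rangle|\le K\sqrt\tau. \tag{3.2}$$
If the rule is conservative, then $1/\langle V^n_r,1\rangle=O_*(1)$ by Lemma 2.2. Otherwise, the extra term in $\mathcal E$ and the same argument give $\mathbb E|\langle V^n_r,1\rangle-\langle V_T,1\rangle|\le K\sqrt\tau$.

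Both $\langle V_T,1\rangle$ and the variance of $g$ under $\pi_T$ are almost surely positive. Dividing by $\langle V_r^n,1\rangle$ in (3.2), we find a constant $\kappa_1>0$, independent of $\tau$, such that for all small $\tau$ the event
$$\Omega_j=\Big\{\langle V^n_r,1\rangle\ge\kappa_1,\quad \frac1{N_{j-1}}\sum_i(g(y_i)-\bar g)^2\ge\kappa_1,\quad N_{j-1}\le4n\Big\}$$
has probability at least $\frac12$. Here $\bar g$ is the average of the $g(y_i)$.

*Step 3: small observation increments.* For a small constant $\theta>0$, consider
$$\Omega_j'=\Omega_j\cap\{|nz_j-\theta z_*|\le\theta^2\}\cap\{\omega_j\le\theta\}.$$
The three events are independent, and $nz_j\sim N(0,k^2I_m)$. If $\tau$ is small in terms of $\theta$, then $P(\Omega'_j)\ge k^{-m}/K$.

Since $\alpha>\frac12$, the errors in (2.5) are w.o.p. $o(1/n)$ for all $i$ on $\Omega_j$, and the quantities in (2.4) are $o(1)$. Remove the exceptional event from $\Omega'_j$, and put $a_i=w_i-1$. On the remaining event, for large $n$,
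$$a_i=\frac\theta n\big(g(y_i)-\bar g\big)+O\Big(\frac{\theta^2}n\Big),\qquad \psi_j(x_i)=g(y_i)-\langle\pi_T,g\rangle+O(\theta).$$
The implied constants do not depend on $\theta$ or $\tau$. Recall that $\sum_ia_i=0$. We can thus fix $\theta$, in terms of $\kappa_1$ and $h$ only, so that
$$|a|_{\ell^1}\le\frac12,\qquad \langle a,\psi_j\rangle\ge\frac{\theta\kappa_1N_{j-1}}{2n}.$$
We then fix $\tau$. On the same event, $\eta_jN_{j-1}/n=\bar M_j\langle V^n_r,1\rangle\ge\kappa_1/2$.

Condition on $\mathcal F_{t_j-}\vee\sigma(Y)$. Minimal variance implies that $\xi_i\ne1$ with probability $|a_i|$. Thus $U=\sum_i(\xi_i-1)\psi_j(x_i)$ vanishes with probability at least $\frac12$, whatever the joint law. The Cauchy–Schwarz inequality gives $(\mathbb EU)^2\le\frac12\mathbb EU^2$, that is,
$$\operatorname{Var}U\ge(\mathbb EU)^2=\langle a,\psi_j\rangle^2 .$$
Removing the conditioning, we obtain $\mathbb ED_j^2\ge n^{-2}k^{-m}/K$. Summation over $j$ yields $\mathcal E\ge k^{-(m+2)}/K$. □

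## 4. A rounding theorem

In this section the points $x_1,\dots,x_n\in\mathbb T^d$ are deterministic. Let $a\in\mathbb R^n$ have an integer sum. A *rounding* of $a$ is a random vector $\zeta$ such that
$$\zeta_i\in\{\lfloor a_i\rfloor,\lceil a_i\rceil\},\qquad \mathbb E\zeta=a,\qquad \sum_i\zeta_i=\sum_ia_i .$$
The first lemma is the argument of Beck and Fiala [1], in the unbiased form of Deville and Tillé [8].

**Lemma 4.1.** *There is $K_0=K_0(d)$ such that every such $a$ has a rounding which surely satisfies $|\zeta-a|_{-2d}\le K_0$ and $|\zeta|_{\ell^1}\le|a|_{\ell^1}+2$.*

*Proof.* Let $f_1,f_2,\dots$ be the real trigonometric basis, ordered by frequency. Define vectors $g_1=(1)_i$, $g_2=(\operatorname{sgn}a_i)_i$ and $g_{r+2}=(f_r(x_i))_i$.

Start from $a$. Suppose the current vector has $r\ge2$ noninteger coordinates. Choose a nonzero direction supported on them and orthogonal to $g_1,\dots,g_{r-1}$. Move forwards or backwards until another coordinate becomes an integer, with probabilities making the mean displacement zero. The sum is preserved, so $r=1$ cannot occur, and the procedure ends at a rounding $\zeta$.

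The scalar product with $g_r$ changes only once at most $r$ noninteger coordinates remain. Hence $|(\zeta-a)\cdot g_r|\le r|g_r|_{\ell^\infty}$. The case $r=2$ gives the $\ell^1$ bound. If $f=\sum\hat f_rf_r$, then
$$|\langle\zeta-a,f\rangle|\le K\sum_rr|\hat f_r|\le K\Big(\sum_rr^4\hat f_r^2\Big)^{1/2}\le K|f|_{2d},$$
since $f_r$ has frequency of order $r^{1/d}$. □

Call a rounding *admissible* if, surely,
$$|\zeta|_{\ell^1}\le2|a|_{\ell^1}+2,\qquad |\zeta-a|_{-2d}\le K_0+|a|_{\ell^1}^{1/2}. \tag{4.1}$$
For $s\ge2d$, let $\mathcal B_s(a)$ be an admissible rounding which minimizes the largest possible value of $|\zeta-a|_{-s}$. Denote this minimum by $\operatorname{err}_s(a)$. It is attained because $\zeta$ has finitely many possible values. Among the minimizing laws we take the one of least Euclidean norm, which is a Borel function of $(x,a)$. By Lemma 4.1,
$$\operatorname{err}_s(a)\le K_0. \tag{4.2}$$

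For $1/\rho\in\mathbb N$, the *cells* are the half open cubes of the grid of mesh $\rho$ in $[0,1)^d$. Let $\mathcal P_s(A)$ be the family of functions $1_Re^{\mathrm iP}$, where $R\subset[0,1)^d$ is a box and $P$ is a real polynomial of degree less than $s$ with coefficients bounded by $A$.

**Theorem 4.2.** *Let $s\ge2d$ and $0<\kappa\le1$. Let $1/\rho$ be an integer which is large enough in terms of $d,s,\kappa$. Suppose that $\sum_ia_i=0$ and that the following conditions hold.*

**(R1):** *There is a function $v\ge\rho^{1/4}$ with $|v|_1\le\rho^{-1/4}$ such that*
$$\Big|\frac1n\sum_if(x_i)-\int fv\,dx\Big|\le\rho^{d+1}\qquad\text{for all }f\in\mathcal P_s(\rho^{-3s}).$$

**(R2):** *Each cell $Q$ contains a cube $Q'=o_Q+\kappa\rho[0,1)^d$ such that the $a_i$ with $x_i\in Q'$ have a common sign $\varsigma_Q$ and satisfy $|a_i|\ge\rho^{-20d}/n$.*

**(R3):** $|a|_{\ell^\infty}\le\rho^{6d}$.

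*Then*
$$\operatorname{err}_s(a)\le\rho^{s-6d}+\rho^{-6d}|a|_{\ell^\infty}.$$

The proof sets aside pairs of particle sets whose local moments differ by prescribed small amounts. These pairs later cancel the error made by Lemma 4.1. Reserving flexible pieces in this way is the idea of the absorbing method [15]. The pairs are found by a local limit argument, as in the existence proofs for designs in [13].

*Proof.* Constants here depend only on $d,s,\kappa$. By (R1), each $Q'$ contains at least $2n\rho^{d+1}$ particles. In particular, (R2) and (R3) imply $n\ge\rho^{-26d}$. Put
$$\Phi(y)=(y^\beta)_{1\le|\beta|<s}\in\mathbb R^{d_s},\qquad \Phi_Q(x)=\Phi\Big(\frac{x-o_Q}{\kappa\rho}\Big),\qquad q=4sd_s+1 .$$
The *moment* of a set of particles in $Q'$ is the sum of their vectors $\Phi_Q(x_i)$.

*Step 1: sets with prescribed moments.* We claim that there are $\gamma_0\in\mathbb R^{d_s}$ and $r_0>0$, depending only on $d$ and $s$, with the following property. Delete any $n\rho^{d+1}$ or fewer particles. Then, for every $Q$ and every $\gamma$ with $|\gamma-\gamma_0|\le r_0$, some set of $q$ remaining particles in $Q'$ has moment within $\rho^s$ of $\gamma$.

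Cut $[0,1)^d$ into $q$ equal slabs. Let $U_i$ be the image under $\Phi$ of the uniform law on the $i$-th slab. We use the van der Corput estimate ([2], Section 7): for real polynomials $P=\sum P_\beta y^\beta$ of degree at most $s$,
$$\Big|\int_{[0,1]^d}e^{\mathrm iP}dy\Big|\le K\Big(\sum_{\beta\ne0}|P_\beta|\Big)^{-1/s}.$$
After an affine change of variables, this gives $|\hat U_i(\theta)|\le K(1+|\theta|)^{-1/s}$. Hence $U=U_1*\dots*U_q$ has a continuous density. Choose $\gamma_0,r_0$ so that this density is bounded away from zero on the ball with center $\gamma_0$ and radius $2r_0$.

Cut $Q'$ into the corresponding slabs. Let $\nu_i$ be the image under $\Phi_Q$ of the uniform law on the remaining particles in the $i$-th slab. On a slab $R$, the function $v$ is constant up to a relative error $K\rho^{1/2}$, and $\int_Rv\ge\rho^{d+1/4}/K$. Apply (R1) to $1_Re^{\mathrm i\theta\cdot\Phi_Q}$. The deletion adds at most $\rho^{d+1}$ to the error. It follows that the slabs are not empty, and that
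$$|\hat\nu_i(\theta)-\hat U_i(\theta)|\le K\rho^{1/2}\qquad\text{for }|\theta|\le\rho^{-2s}.$$
For $\nu=\nu_1*\dots*\nu_q$, the choice of $q$ gives
$$\int_{|\theta|\le\rho^{-2s}}|\hat\nu-\hat U|\,d\theta\le K\rho^{1/2}\int_{|\theta|\le\rho^{-2s}}\big((1+|\theta|)^{-1/s}+\rho^{1/2}\big)^{q-1}d\theta\le K\rho^{1/2}.$$
Take a fixed smooth probability density supported in the unit ball, and let $\chi$ be its rescaling to radius $\rho^s$. Then $\int_{|\theta|>\rho^{-2s}}|\hat\chi|\to0$ as $\rho\to0$. By Fourier inversion, $\nu*\chi-U*\chi$ is uniformly small. Thus $\nu*\chi(\gamma)>0$, which proves the claim. The $q$ particles are distinct because they lie in different slabs.

*Step 2: the reserve.* Put $G=\rho^{-4d}$ and $r_l=r_0(2/G)^l$. For each cell $Q$, each coordinate $\beta$ of $\mathbb R^{d_s}$ and each level $l=0,\dots,s$, create $G$ *slots*. The total number of slots is $n_1\le K\rho^{-5d}$.

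Let $n_2=\lceil n\rho^{20d}\rceil\ge2$. To each slot assign $n_2$ pairs $(I^+,I^-)$ of sets of $q$ particles in $Q'$, such that the moment of $I^\pm$ is within $\rho^s$ of $\gamma_0\pm r_l\mathbf 1_\beta$. Here $\mathbf 1_\beta$ is the coordinate vector. By Step 1, all these sets can be chosen successively and disjointly, because
$$2qn_1n_2\le Kn\rho^{15d}\le n\rho^{d+1}.$$
Call their members *listed*. Choose also $n_2$ unlisted *spare* particles in one cube $Q'$. By (R2), every listed or spare particle has $|a_i|\ge1/n_2$.

*Step 3: rounding the rest.* In each slot, select one of its pairs uniformly at random. For a listed particle in $Q'$, put
$$a_i'=\begin{cases}0&\text{if its pair is selected},\\[2pt] \dfrac{n_2}{n_2-1}\Big(a_i-\dfrac{\varsigma_Q}{2n_2}\Big)&\text{otherwise}.\end{cases}$$
Then $\mathbb Ea'_i=a_i-\varsigma_Q/(2n_2)$, and by (R3),
$$\sum_{i\text{ listed}}|a_i'-\mathbb Ea_i'|\le4qn_1|a|_{\ell^\infty}\le1 .$$
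Let $\Delta=\sum_{i\text{ listed}}(a'_i-\mathbb Ea_i')$. Put $a_i'=a_i-\Delta/n_2$ for spare particles, and $a_i'=a_i$ for all other unlisted particles.

Each $a_i'$ lies between $0$ and $\operatorname{sgn}a_i$. The sum of the $a'_i$ is the integer $-q\sum_{\rm slots}\varsigma_Q$, and
$$|a'-\mathbb Ea'|_{\ell^1}\le8qn_1|a|_{\ell^\infty}\le2 . \tag{4.3}$$
Round $a'$ to $\zeta'$ by Lemma 4.1, and put $e=\zeta'-a'$. This vector has sum zero, satisfies $|e|_{-2d}\le K_0$, and is centered given the selection.

*Step 4: localizing the error.* For $|f|_s\le1$, write the Taylor polynomial of degree $s-1$ at $o_Q$ as
$$T_Qf=f(o_Q)+F_Q\cdot\Phi_Q,\qquad |F_Q|\le K .$$
Take a smooth partition of unity $(\chi_Q)$, with $\chi_Q$ supported within distance $\rho$ of $Q$ and $|\chi_Q|_i\le K\rho^{-i}$ for $i\le2d$. Then
$$\Big|f-\sum_Q\chi_QT_Qf\Big|_{2d}\le K\rho^{s-2d}.$$
Both $\mu_Q=\langle e,\chi_Q\rangle$ and $\langle e,\chi_Q\Phi_Q\rangle$ are $O(\rho^{-2d})$, and $\sum_Q\mu_Q=0$.

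Order the cells so that each $Q$ is adjacent to its successor $Q^+$. Let $\bar\mu_Q=O(\rho^{-3d})$ be the partial sums of the $\mu_Q$. The last partial sum is zero, so no successor is needed for the last cell. Summation by parts and Taylor's formula give
$$\sum_Q\mu_Qf(o_Q)=-\sum_Q\bar\mu_Q\,F_Q\cdot\Phi_Q(o_{Q^+})+O(\rho^{s-4d}).$$
Consequently,
$$\langle e,f\rangle=\sum_QF_Q\cdot\gamma_Q+O(\rho^{s-4d}),\qquad \gamma_Q=\langle e,\chi_Q\Phi_Q\rangle-\bar\mu_Q\Phi_Q(o_{Q^+}). \tag{4.4}$$
The vectors $\gamma_Q$ do not depend on $f$, and $|\gamma_Q|\le K\rho^{-3d}$. They are linear in $e$, so they are centered given the selection.

*Step 5: cancelling the error.* Fix $Q$ and $\beta$, and put $\tau_0=-\varsigma_Q\gamma_{Q,\beta}$. Then $|\tau_0|\le Gr_0$. Suppose that $|\tau_l|\le Gr_l$. Round $\tau_l/r_l$, without bias, to one of its two neighbours in $\{-G,-G+2,\dots,G\}$. Give the $G$ slots of level $l$ signs $\pm1$ with this sum, uniformly at random. Put
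$$\tau_{l+1}=\tau_l-r_l\cdot(\text{sum of these signs}).$$
Then $|\tau_{l+1}|\le2r_l=Gr_{l+1}$, and finally $|\tau_{s+1}|\le\rho^s$.

Every $\tau_l$ is centered given the selection, and a sign of level $l$ has conditional mean $\tau_l/(Gr_l)$. Hence every sign is fair, given the selection.

In a slot with sign $\pm$, put $\zeta''_i=\varsigma_Q$ on the set $I^\pm$ of its selected pair. Put $\zeta_i''=0$ for all other particles, and let $\zeta=\zeta'+\zeta''$. A listed particle has $\mathbb E\zeta_i''=\varsigma_Q/(2n_2)$, so $\mathbb E\zeta=a$. The supports of $\zeta'$ and $\zeta''$ are disjoint, so $\zeta_i\in\{0,\operatorname{sgn}a_i\}$. Also $\sum_i\zeta_i=0$. Thus $\zeta$ is a rounding of $a$, and
$$\zeta-a=e+(a'-\mathbb Ea')+(\zeta''-\mathbb E\zeta''). \tag{4.5}$$

The average moment of the $2n_2$ sets of a slot is $\gamma_0+O(\rho^s)$, and all these sets have size $q$. A slot with sign $\pm$ therefore contributes $\pm\varsigma_Qr_lF_{Q,\beta}+O(\rho^s)$ to $\langle\zeta''-\mathbb E\zeta'',f\rangle$. Summing over the slots, we get
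$$\langle\zeta''-\mathbb E\zeta'',f\rangle=\sum_{Q,\beta}\varsigma_Q(\tau_0-\tau_{s+1})F_{Q,\beta}+O(n_1\rho^s)=-\sum_QF_Q\cdot\gamma_Q+O(\rho^{s-5d}).$$
This cancels the main term of (4.4). By (4.3) and (4.5), we have surely
$$|\zeta-a|_{-s}\le K\rho^{s-5d}+K\rho^{-5d}|a|_{\ell^\infty},$$
which is the required bound for small $\rho$.

It remains to check admissibility. The particles in one cube $Q'$ give $|a|_{\ell^1}\ge\rho^{-18d}$. On the other hand,
$$|\zeta|_{\ell^1}\le|a|_{\ell^1}+4+qn_1,\qquad |\zeta-a|_{-2d}\le K_0+2+2qn_1 .$$
Since $n_1\le K\rho^{-5d}$, (4.1) follows. □

## 5. Convergence of $V^n$ at the optimal rate

The rule $\xi=1+\mathcal B_s(w-1)$ is conservative and has minimal variance. We call it the *balanced rule of order $s$*. It uses only the current positions and weights. By (4.2) and (2.9), it has $R^n_{s+d}\le K/n$ when $\alpha\le\frac12$. In the proofs of the upper bounds we may therefore assume that $\alpha>\frac12$.

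By (4.1) and (2.4), the balanced rule satisfies
$$|e_j|_{\ell^1}=O_*(k),\qquad |e_j|_{-2d}=O_*(\sqrt k). \tag{5.1}$$
We first show that these rough bounds already imply (R1). Let $\bar v_j$ be the density of $\pi_{t_{j-1}}$, and put
$$\Lambda_j=\max\{|\bar v_j|_1,|1/\bar v_j|_0\}\ge1.$$
This variable is $\mathcal F_{t_{j-1}}$-measurable, and it is $O_*(1)$ by (2.3). For an integer $l_0\ge1$, to be chosen later, set
$$\varepsilon=\frac{1-\alpha}{100\,d\,(l_0+d)}. \tag{5.2}$$
It is essential that $\varepsilon$ does not depend on $s$.

**Lemma 5.1.** *Let $\alpha>\frac12$, and suppose that a conservative rule satisfies (5.1). Fix $s$. Then w.o.p. the positions $x_i$ at time $t_j-$ satisfy (R1), with $v=\bar v_j$, for all $\rho\in[n^{-\varepsilon},\Lambda_j^{-4}]$.*

*Proof.* Let $t=t_J$, and let $\phi$ be smooth with $|\phi|_0\le1$. By (2.2) and (2.7),
$$\sum_j\|A_j\|_p^2\le\frac Kn\Big(1+\sum_{i\ge1}\delta(i\delta)^{-3/2}\Big)\le\frac Kk .$$
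By (2.2) and the two bounds in (5.1),
$$\sum_j\|D_j\|_p^2\le K\delta\Big(1+\sum_{i\ge1}\min\{1,k^{-1}(i\delta)^{-3d}\}\Big)\le Kk^{-1/(3d)}.$$
The inequalities of Burkholder and Minkowski give $\langle V^n_t-V_t,\phi\rangle=O_*(k^{-1/(6d)})$. By bounded pointwise limits, this extends to all Borel $\phi$ with $|\phi|\le1$.

We now normalize, using (2.3). The empirical measures before and after branching differ by $O_*(\sqrt\delta)$ in total variation, by (2.4) and (5.1). So do $\pi_{t_j}$ and $\pi_{t_{j-1}}$. Hence, uniformly over such $\phi$,
$$\frac1n\sum_i\phi(x_i)-\int\phi\,\bar v_j\,dx=O_*(k^{-1/(6d)}). \tag{5.3}$$

Consider the members of $\mathcal P_s(n^{3s})$ whose coefficients and box corners are multiples of $1/n$. There are polynomially many of them. So w.o.p. the left side of (5.3) is bounded by $k^{-1/(12d)}$ for all of them. Any box lies between two grid boxes whose volumes differ by $O(1/n)$, and rounding the coefficients changes $e^{\mathrm iP}$ by $O(1/n)$. Thus w.o.p. the supremum over $\mathcal P_s(n^{3s})$ is at most
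$$Kk^{-1/(12d)}+K\Lambda_j/n\le k^{-1/(100d)}\le n^{-\varepsilon(d+1)}.$$
This implies (R1). □

The next two lemmas will give (R2). The first is the only place where the following condition is used.

**(A):** *For every $z\in H$, the function $\langle h,z\rangle$ is real analytic.*

**Lemma 5.2.** *Suppose that (A) holds, and let $H'\subset H_0$ be finite dimensional. There is $l_0\ge1$ such that, for every cube $Q$ of sufficiently small side $\rho$,*
$$\inf_{\lambda\in\mathbb R}\sup_Q|\langle h,z\rangle-\lambda|\ge K^{-1}|z|\rho^{l_0}\qquad\text{for all }z\in H'.$$

*Proof.* For a unit vector $z\in H'$, the analytic function $\langle h,z\rangle$ is not constant. At each point, therefore, one of its derivatives of positive order is nonzero. By compactness in $(x,z)$, there is $l_0$ such that
$$\max_{1\le|\beta|\le l_0}|\partial^\beta\langle h,z\rangle(x)|\ge K^{-1}.$$
Rescale the Taylor polynomial of degree $l_0$ from $Q$ to the unit cube. It has a coefficient of positive degree whose modulus is at least $\rho^{l_0}/K$. By equivalence of norms, its distance from the constants is at least $\rho^{l_0}/K$. The Taylor remainder is $O(\rho^{l_0+1})$. □

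**Lemma 5.3.** *For each $l_1\ge1$ there is $\kappa=\kappa(d,l_1)>0$ with the following property. Let $u$ be smooth on a cube $Q$ of side $\rho$, with $A=\sup_Q|u|>0$. Suppose that its derivatives of order $l_1$ are bounded by $\kappa A\rho^{-l_1}$. Then $Q$ contains a cube of side $\kappa\rho$ on which $|u|\ge A/2$. In particular, $u$ has constant sign there.*

*Proof.* For small $\kappa$, the function $u$ is within $A/8$ of a polynomial of degree less than $l_1$. The supremum of the modulus of this polynomial lies between $7A/8$ and $9A/8$. By equivalence of norms, its gradient is at most $KA/\rho$. Its modulus is therefore at least $5A/8$ on a cube of side $\kappa\rho$. □

**Theorem 5.4.** *Suppose that (S) and (A) hold, and let $0<\alpha<1$. If $s$ is large enough in terms of $\alpha,d,h$, then the balanced rule of order $s$ satisfies*
$$R^n_{s+d}\le Kn^{-\vartheta}.$$

*Proof.* Let $\alpha>\frac12$, and put $a=w-1$ at step $j$. By Lemma 2.2, w.o.p.
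$$\max_i|a_i-u_j(x_i)|\le\frac1n,\qquad |a|_{\ell^\infty}\le n^{1/8}\sqrt\delta,\qquad \eta_j\le2\eta_{j-1}. \tag{5.4}$$
For $\rho\ge n^{-\varepsilon}$ we have $\rho^{-6d}\le n^{1/8}$. Hence (R3) holds, and $\rho^{-6d}|a|_{\ell^\infty}\le n^{1/4}\sqrt\delta$. We shall prove that
$$\mathbb E\big(\eta_j^2|e_j|_{-s}^2\big)\le K\big(k^{-m}+\sqrt n\,\delta\big), \tag{5.5}$$
where $k^{-\infty}=0$. By (2.8), this gives $R^n_{s+d}\le K(n^{-1}+k^{-(m+2)})$, as required. By (4.2) and the Cauchy–Schwarz inequality, events of probability $O(n^{-4})$ can be ignored in (5.5).

*Case 1: $m<\infty$.* Take $l_0$ from Lemma 5.2 with $H'=H_0$. Define $\varepsilon$ by (5.2), and let $\varepsilon(s-6d)\ge m$. We adapt the mesh to the observation increment by setting
$$\Gamma=n|z_j|,\qquad \rho=1/\lfloor\Gamma^\varepsilon\rfloor .$$
W.o.p. $\Gamma\le n$. Suppose that $\Gamma\ge K_1\Lambda_j^{4/\varepsilon}$, where $K_1$ is a large constant. Then $\rho$ is small and lies in $[n^{-\varepsilon},\Lambda_j^{-4}]$, so Lemma 5.1 gives (R1).

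On every cell we have $\sup|u_j|\ge|z_j|\rho^{l_0}/K$, while the derivatives of $u_j$ of order $l_0+1$ are at most $K|z_j|$. By Lemma 5.3, each cell contains a cube of side $\kappa\rho$ on which
$$|u_j|\ge\frac{\Gamma\rho^{l_0}}{Kn}\ge\frac{2\rho^{-20d}}n .$$
The last inequality holds because $\varepsilon(l_0+20d)\le\frac12$ and $K_1$ is large. Together with (5.4), this gives (R2). Theorem 4.2 now yields $|e_j|_{-s}\le K\Gamma^{-m}+n^{1/4}\sqrt\delta$.

For smaller $\Gamma$ we use (4.2). In either case, w.o.p.
$$|e_j|_{-s}\le K\min\big\{1,(\Lambda_j^{4/\varepsilon}/\Gamma)^m\big\}+n^{1/4}\sqrt\delta .$$
The vector $nz_j$ is independent of $\mathcal F_{t_{j-1}}$, and its density is at most $k^{-m}$. Moreover,
$$\int_{\mathbb R^m}\min\{1,(A/|z|)^{2m}\}\,dz=KA^m .$$
The left side of (5.5) is thus at most $Kk^{-m}\mathbb E(\eta_{j-1}^2\Lambda_j^{4m/\varepsilon})+K\sqrt n\,\delta$. This proves (5.5).

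*Case 2: $m=\infty$.* Take $H'\subset H_0$ of dimension $m'=\lceil20/(1-\alpha)\rceil$, and choose $l_0$ and $\varepsilon$ accordingly. Let
$$\varepsilon(s-6d)\ge3,\qquad \rho=1/\lfloor n^\varepsilon\rfloor,\qquad \lambda=\sqrt k/n . \tag{5.6}$$
For large $n$ we have $\rho^{s-6d}\le n^{-2}$ and $\rho^{-l_0},\rho^{-20d}\le k^{1/4}$. W.o.p. (R1) holds and $|Z_j|_{s+1}\le1$. Lemma 5.3 with $l_1=s+1$, together with (5.4), then shows that
$$\text{every cell }Q\text{ with }\sup_Q|u_j|\ge\lambda/8\text{ contains a cube as in (R2)}. \tag{5.7}$$

Write $Z_j=\langle h,z'\rangle+Z'$, where $z'\sim N(0,\delta I_{m'})$ is the component of the increment in $H'$, and $Z'$ is independent of $z'$. Fix a cell $Q$ and condition on $Z'$. By Lemma 5.2, the set of $z'$ for which $Z_j$ is within $\lambda/8$ of a constant on $Q$ has diameter at most $K\lambda\rho^{-l_0}$. Its probability is at most
$$K\big(\lambda\rho^{-l_0}/\sqrt\delta\big)^{m'}\le Kk^{-m'/4}\le Kn^{-5}.$$
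There are at most $n$ cells. Outside an event of probability $O(n^{-4})$, Theorem 4.2 therefore gives $|e_j|_{-s}\le n^{-2}+n^{1/4}\sqrt\delta$. This proves (5.5). □

Theorems 3.1 and 5.4 establish (1.2). To obtain (1.3), we perturb the weights wherever they are too close to $1$. The perturbation is centered, and smooth functions barely detect it. Adding noise before quantizing is known in signal processing as dithering [11].

**Theorem 5.5.** *Suppose that (S) holds, and let $0<\alpha<1$. If $s$ is large enough in terms of $\alpha$ and $d$, there is a conservative rule with $R^n_{s+d}\le K/n$.*

*Proof.* We may assume that $\alpha>\frac12$ and that $n$ is large. Take $l_0=1$ in (5.2), and choose $s,\rho,\lambda$ as in (5.6). At step $j$, call a cell $Q$ *quiet* if $|w_i-1|\le\lambda/4$ for all $x_i\in Q$. For each quiet cell, choose measurably a polynomial $P_Q$ of degree at most $s$ such that
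$$\sup_Q|P_Q|=1,\qquad \sum_{x_i\in Q}P_Q(x_i)\,x_i^\beta=0\quad(|\beta|<s).$$
Such a polynomial exists because there are more coefficients than linear constraints.

With one independent fair sign, put $\tilde a_i=\pm\lambda P_Q(x_i)$ in the quiet cells, and put $\tilde a_i=0$ elsewhere. Then $\sum_i\tilde a_i=0$ and $|\tilde a|_{\ell^1}\le\sqrt k$. By Taylor's formula, $|\tilde a|_{-s}\le K\sqrt k\,\rho^s$. Define
$$a=w-1+\tilde a,\qquad \xi=1+\mathcal B_s(a).$$
Since $a_i\ge-1$ and $\tilde a$ is centered, this is a conservative rule. By (4.1), it satisfies (5.1).

By Lemmas 5.1 and 2.2, conditions (R1) and (R3) hold w.o.p., and $|a|_{\ell^\infty}\le2n^{1/8}\sqrt\delta$. We check (R2) in the two kinds of cells.

In a quiet cell, Lemma 5.3 with $l_1=s+1$ gives a cube on which $|P_Q|\ge\frac12$. There the $a_i$ have one sign, and $|a_i|\ge\lambda/4\ge\rho^{-20d}/n$.

In any other cell, $a=w-1$ and w.o.p. $\sup_Q|u_j|\ge\lambda/4-1/n\ge\lambda/8$. Hence (5.7) applies; its proof did not use (A).

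Theorem 4.2 now gives, w.o.p.,
$$|e_j|_{-s}\le\operatorname{err}_s(a)+|\tilde a|_{-s}\le Kn^{1/4}\sqrt\delta .$$
On the exceptional event we use $|e_j|_{-s}\le2n$. The theorem follows from (2.8). □

*Remark 5.6.* Omitting the weights $M^i_t$ from $V^n_t$ gives the unweighted approximation $\tilde V^n_t$ of [7]. For a conservative rule, the two differ by $O_*(\sqrt\delta)$ in total variation. With the rule of Theorem 5.5, the mean square error of $\tilde V^n_T$ is therefore $O(n^{-1})$ for all $\frac12\le\alpha<1$. Under (A), the balanced rule achieves this whenever $\alpha\ge\frac12$ and $\vartheta=1$. For independent branching, the best bound in [7] is $n^{-2/3}$, at $\alpha=\frac13$.

We end with the normalized filter under the original measure. For a conservative rule, put
$$\pi^n_T=\frac{V^n_T}{\langle V^n_T,1\rangle},\qquad \bar R^n_l=\sup_{|\phi|_l\le1}\mathbb E^{P_0}\langle\pi^n_T-\pi_T,\phi\rangle^2 .$$

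**Theorem 5.7.** *Suppose that (S) holds, let $0<\alpha<1$, and let $l$ be large enough in terms of $\alpha,d,h$. The infimum of $\bar R^n_l$ over conservative rules is $n^{-1+o(1)}$. If (A) also holds, the infimum over conservative rules of minimal variance is $n^{-\vartheta+o(1)}$.*

*Proof.* If $U,U'\ge0$ are $O_*(1)$, Hölder's inequality gives, for each $0<\gamma<1$,
$$\mathbb E(UU')\le(\mathbb EU)^{1-\gamma}\big(\mathbb E\,UU'^{1/\gamma}\big)^\gamma\le K(\mathbb EU)^{1-\gamma}. \tag{5.8}$$
On $\mathcal F_T$ we have $dP_0/dP=\langle V_T,1\rangle$. The variables $\langle V_T,1\rangle^{\pm1}$ and $\langle V^n_T,1\rangle$ are $O_*(1)$, uniformly over conservative rules.

For $|\phi|_0\le1$,
$$\langle V_T,1\rangle\,|\langle\pi^n_T-\pi_T,\phi\rangle|\le|\langle V^n_T-V_T,\phi\rangle|+|\langle V^n_T-V_T,1\rangle| .$$
Take for $U$ the square of the right side, and $U'=1/\langle V_T,1\rangle$. Then (5.8) gives $\bar R^n_l\le K(R^n_l)^{1-\gamma}$.

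Conversely, for $f\in\{g,g^2\}$ take
$$U=\langle V_T,1\rangle\langle\pi^n_T-\pi_T,f\rangle^2,\qquad U'=\langle V^n_T,1\rangle^2/\langle V_T,1\rangle .$$
Then $UU'=\langle V^n_T,f^\circ\rangle^2$, so $\mathcal E\le K(\bar R^n_l)^{1-\gamma}$. Since $\gamma$ is arbitrary, the result follows from Theorems 3.1, 5.4 and 5.5. □
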